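# How Entangled Can the Codewords of a Good Code Be? Qubit and Depolarizing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average output of a good code for classical communication over an additive quantum channel is known to approach a product state. We ask whether the individual codewords must also lose their entanglement. We prove that they must, for every qubit-to-qubit channel and every depolarizing channel that is neither unitary nor constant. For these channels, the length-$n$ codewords of any capacity-achieving code with vanishing error have, on average, relative entropy $o(n)$ from the fully separable states and entropy $o(n)$ across every cut. If in addition all channel outputs are invertible, the largest entanglement per use at a rate $\delta$ below capacity is of exact order $\delta\log(1/\delta)$. At a fixed maximal error $\epsilon<1$, the $o(n)$ bounds hold after each codeword is replaced by a state whose fidelity with it is at least $1-\epsilon-1/n$, and this fidelity is asymptotically optimal. The results follow from a stable form of additivity that is uniform in the blocklength.

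## I. Introduction

Han and Verdú [1] showed that the output distribution of a good classical code approaches the optimal output distribution in normalized relative entropy. Polyanskiy and Verdú [2] extended this to nonvanishing error.

Aytekin et al. [3] obtained quantum versions of both results, the second for product codewords. Das [4] later showed that a fixed product state can serve as the reference even for nonadditive channels. Aytekin et al. read their theorem as saying that an additive channel behaves, on its good codes, somewhat like an entanglement-breaking channel.

These theorems concern the output averaged over messages, and averaging can hide entanglement. On a noiseless qubit, the products of $n/2$ Bell states form a good code. Its average output is maximally mixed, yet each codeword arrives with $n/2$ ebits. We therefore ask whether the reading in [3] becomes true codeword by codeword once the channel is noisy.

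Additivity theorems show that product codewords are *sufficient*. Shor [5] proved this for entanglement-breaking channels and King [6] for depolarizing channels. Tang et al. [7] proved it for amplitude damping, with an extension in [8]. Wu [9] proved it for all qubit channels, and Adesso and Fang [10] for all channels with a qubit output. Our question is whether nearly separable codewords are *necessary*.

The closest results are stability theorems for the depolarizing channel. Harrow and Montanaro [11] showed that a pure input with almost maximal output purity is close to a product state. Bae et al. [12] extended this to other output entropies. These theorems need the total excess entropy of the $n$ outputs to be small. A good code only guarantees an excess of $o(n)$, and in that regime closeness to a product state is false (Remark 2).

We prove a stability theorem that covers this regime and all nontrivial qubit channels. It rests on a strict gain in the inequality that removes one channel use.

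- For depolarizing channels, the gain is extracted from King's decomposition [6].
- For most qubit channels, we obtain it from the triangular entropy inequality of [7] and the concurrence of the Choi state.
- This gain vanishes on a family that contains amplitude damping. There we prove a dimension-free remainder for the triangular inequality. The equality case of that inequality, for an invertible block, is in [7, Prop. A.2].

For nonvanishing error, we also use the idea of Beigi and Tomamichel [13] of approximating the projector onto the image of the channel's dilation.

## II. Problem Formulation

All spaces are finite dimensional and logarithms are natural. We write $H(P)=-\operatorname{Tr}P\log P$ for any $P\ge0$, $h$ for the binary entropy, and $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$. For a channel $\mathcal N$ from $A$ to $B$, let $\mathcal N^n$ be its tensor power, $\chi$ its Holevo information and $C$ its classical capacity.

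An $(n,M_n,\epsilon)$ code consists of states $\rho_1,\dots,\rho_{M_n}$ on $A^n$ and a decoding POVM $\{E_m\}$ with error at most $\epsilon$. The error is the average error unless stated otherwise. Codewords may be entangled or mixed, so stochastic encoders are included. A sequence of codes is *good* if $\frac1n\log M_n\to C$ and $\epsilon\to0$.

**Definition 1 (Admissible channels).** A channel is *admissible* if it is neither unitary nor constant, and is either a qubit-to-qubit channel or a depolarizing channel $\rho\mapsto q\rho+(1-q)I/d$.

A qubit channel is a *damping channel* if, in suitable input and output bases,

$$\mathcal N(\rho)=\begin{pmatrix}\rho_{00}+\gamma\rho_{11}&\lambda\rho_{01}\\ \lambda\rho_{10}&(1-\gamma)\rho_{11}\end{pmatrix},\qquad 0<\gamma<1,\quad 1-\gamma\le\lambda\le\sqrt{1-\gamma}.\tag{1}$$

Let $\sigma$ be the optimal output state for one use. It satisfies $D(\mathcal N(\rho)\|\sigma)\le\chi$ for all $\rho$ [14], and it is invertible for admissible channels. The affine function $\ell(\rho)=-\operatorname{Tr}\mathcal N(\rho)\log\sigma-\chi$ is therefore at most $H(\mathcal N(\rho))$. We define the *deficit* of a state on $A^n$ by

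$$\Delta(\rho)=n\chi-D(\mathcal N^n(\rho)\|\sigma^{\otimes n})=H(\mathcal N^n(\rho))-\sum_{i=1}^n\ell(\rho_{A_i}).\tag{2}$$

**Definition 2 (Codeword entanglement).** With $\tau$ ranging over mixtures of $n$-fold product states, let

$$E_{\rm sep}(\rho)=\min_\tau D(\rho\|\tau),\qquad \mathcal E(\rho)=H(\rho)+E_{\rm sep}(\rho)=\min_\tau\,(-\operatorname{Tr}\rho\log\tau).$$

For pure states, $\mathcal E$ is the multipartite relative entropy of entanglement. In general it bounds the entanglement of the input, that of the output, and the entropy across every cut:

$$E_{\rm sep}(\mathcal N^n(\rho))\le E_{\rm sep}(\rho)\le\mathcal E(\rho),\qquad \max_{J\subseteq\{1,\dots,n\}}H(\rho_J)\le\mathcal E(\rho).\tag{3}$$

The first chain follows from data processing. The last bound follows, as in [15], from $\tau\le\tau_J\otimes I$ and operator monotonicity of the logarithm.

## III. Preliminaries

A qubit state with determinant $u$ has entropy $g(u)=h\big(\frac{1+w}2\big)$, where $w=\sqrt{1-4u}$. Since $g'(u)=2\operatorname{artanh}(w)/w$, the function $g$ is concave and $g'\ge2$.

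Consider a block matrix

$$T=\begin{pmatrix}T_1&T_2\\T_3&0\end{pmatrix},\qquad w_j=\operatorname{Tr}T_jT_j^\dagger,\qquad w_1+w_2+w_3=1.$$

Omitting terms of zero weight, define

$$\operatorname{gap}(T)=H(TT^\dagger)-g(w_2w_3)-\sum_jw_jH(T_jT_j^\dagger/w_j).$$

**Lemma 1** ([7, Thm. 4.2]; see also [8])**.** *For every such $T$, $\operatorname{gap}(T)\ge0$.*

We need the following strengthening, which is proved in Appendix A.

**Lemma 2.** *For every $u>0$ there is $v>0$, independent of the block sizes, with the following property. If $w_1,w_2\ge u$ and $\|T_1T_1^\dagger/w_1-T_2T_2^\dagger/w_2\|_1\ge u$, then $\operatorname{gap}(T)\ge v$.*

A qubit channel acts on Bloch vectors as $r\mapsto r_0+\Theta r$. Let $\lambda$ be the largest singular value of $\Theta$; this agrees with the notation in (1). Let

$$\kappa=\min\sum_j|\det K_j|,$$

where the minimum is over Kraus representations of $\mathcal N$. This is the concurrence of the normalized Choi state. Wootters' construction [16] shows that if $\kappa>0$, there are linearly independent Kraus operators $K_j$ such that

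$$\det\Big(\sum_jc_jK_j\Big)=\sum_j\mu_jc_j^2,\qquad \mu_j\in\mathbb R,\qquad\sum_j\mu_j=\kappa.\tag{4}$$

The chord calculation in the next lemma, and the inequality $\kappa\le\lambda$ in the one after it, are channel forms of results used in [17]. We include proofs because we also need the equality case.

**Lemma 3.** *For a nonconstant qubit channel and every input $\rho$, the number $\det\mathcal N(\rho)-\lambda^2\det\rho$ is nonnegative, and*

$$\ell(\rho)\le g\big(\det\mathcal N(\rho)-\lambda^2\det\rho\big).$$

**Proof:** Let $r$ be the Bloch vector of $\rho$, and let $e$ be a unit vector with $|\Theta e|=\lambda$. Write $\rho$ as a mixture of the pure states $\theta$ at the ends $r+se$ of the chord through $r$ in direction $e$. Then $\mathbb Es=0$ and $\mathbb Es^2=1-|r|^2=4\det\rho$. Hence

$$\mathbb E\det\mathcal N(\theta)=\det\mathcal N(\rho)-\lambda^2\det\rho.$$

Now $\ell(\rho)=\mathbb E\,\ell(\theta)\le\mathbb E\,g(\det\mathcal N(\theta))$, and $g$ is concave. ∎

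**Lemma 4.** *Every qubit channel has $\kappa\le\lambda$. If $\kappa=\lambda>0$, it is a unitary channel or a damping channel.*

**Proof:** We first derive Wu's normal form [9, Lemma 5.1]. For $v\in\mathbb C^2$, put $\tilde v=(-v_2,v_1)^{\mathsf T}$. The homogeneous polynomial $\det\mathcal N^\dagger(v\tilde v^{\mathsf T})$ vanishes at some unit vector $v$. For this vector, $v\tilde v^{\mathsf T}=|0\rangle\langle1|$ in some orthonormal basis.

The blocks $F_{jk}=\mathcal N^\dagger(|j\rangle\langle k|)$ form a positive matrix. Thus $F_{01}=F_{00}^{1/2}WF_{11}^{1/2}$ for a contraction $W$ of rank at most one. We can therefore write $F_{01}=|a\rangle\langle b|$ with $|a\rangle\langle a|\le F_{00}$ and $|b\rangle\langle b|\le F_{11}$.

It follows that $\mathcal N$ has a Kraus representation consisting of $|0\rangle\langle a|+|1\rangle\langle b|$ and rank-one operators. This gives

$$\kappa^2\le\|a\|^2\|b\|^2-|\langle a|b\rangle|^2\le\|a\|^2\|b\|^2-\tfrac12|\langle a|b\rangle|^2\le\lambda^2.$$

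For the last step, consider the map sending a traceless $Y$ to the traceless part of $\mathcal N^\dagger(Y)$. It is represented by $\Theta^{\mathsf T}$, so it has norm $\lambda$ for the Hilbert–Schmidt norm. Apply it to $|0\rangle\langle1|$.

Suppose that $\kappa=\lambda>0$. Then $a\perp b$, $\|a\|\|b\|=\lambda$, and $|0\rangle\langle1|$ is a top singular vector of this map. The image of $|0\rangle\langle0|-|1\rangle\langle1|$ is then orthogonal to $|a\rangle\langle b|$. Since $F_{00}+F_{11}=I$, both $F_{00}$ and $F_{11}$ are diagonal in the input basis given by $a,b$.

So $\mathcal N$ multiplies coherences by $\lambda$, and moves populations with probabilities $\gamma$ for $1\to0$ and $\gamma'$ for $0\to1$. Wootters' formula [16] for this Choi state gives $\kappa=\max\{0,\lambda-\sqrt{\gamma\gamma'}\}$. After relabeling, we must have $\gamma'=0$.

The singular values of $\Theta$ are now $\lambda,\lambda,1-\gamma$, so $1-\gamma\le\lambda$. Complete positivity gives $\lambda^2\le1-\gamma$. The channel is unitary if $\gamma=0$, and has the form (1) otherwise. ∎

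## IV. Results

### A. Stability of Additivity

Let $\rho_{AR}$ be a state, with $R$ of any finite dimension. We compare sending $A$ through $\mathcal N$, which gives $B$, with measuring $A$ by a POVM, which gives an outcome $X$. The *gain* of the POVM is

$$\Gamma(X)=H(BR)-H(R|X)-\ell(\rho_A)=\Delta(\rho_A)-I(B;R)+I(X;R).\tag{5}$$

Additivity only requires a nonnegative gain. We show that the gain can be made positive whenever $\rho_A$ is mixed, uniformly in $R$.

**Lemma 5.** *Let $\mathcal N$ be admissible.*

*(a) If $\mathcal N$ is not a damping channel, there is $c>0$ such that every $\rho_{AR}$ admits a POVM with $\Gamma(X)\ge c\,(1-\operatorname{Tr}\rho_A^2)$. For qubit channels one can take $c=\lambda^2-\kappa^2$.*

*(b) If $\mathcal N$ is a damping channel, every $\rho_{AR}$ admits a POVM with $\Gamma(X)\ge0$. For every $u>0$ there is $v>0$ such that $\Gamma(X)\ge v$ can be achieved whenever $\det\rho_A\ge u$.*

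**Proof:** Let $\psi_{ARS}$ purify $\rho_{AR}$. For a vector $a$ in $A$, regard $\psi_a=\langle a|\psi\rangle$ as a matrix from $S$ to $R$. Then $\psi_a\psi_a^\dagger$ is the unnormalized state of $R$ given the effect $|a\rangle\langle a|$.

We will use Shor's observation [5]. If $B$ is prepared from the outcome $X$, then data processing gives

$$H(BR)\ge H(B)+H(R|X).\tag{6}$$

*Part (a), qubit channels.* We claim that some POVM satisfies

$$H(BR)\ge g\big(\det\mathcal N(\rho_A)-\kappa^2\det\rho_A\big)+H(R|X).\tag{7}$$

Lemma 3 and $g'\ge2$ then give

$$\Gamma(X)\ge2(\lambda^2-\kappa^2)\det\rho_A=(\lambda^2-\kappa^2)(1-\operatorname{Tr}\rho_A^2),$$

and the constant is positive by Lemma 4.

If $\rho_A$ is pure, (7) is trivial. If $\kappa=0$, the channel has rank-one Kraus operators and (7) is (6). Otherwise, take $K_j$ as in (4). Consider the real positive semidefinite matrices $G$ with

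$$\sum_{j,k}G_{jk}K_j\rho_AK_k^\dagger=\mathcal N(\rho_A),\qquad\sum_j\mu_jG_{jj}=\kappa.$$

This convex set contains $I$. It is compact because $\rho_A>0$ and the $K_j$ are independent.

There are five real linear constraints, and the real symmetric matrices on a three-dimensional subspace form a space of dimension six. A point of rank at least three can therefore be perturbed in two opposite directions within the set. So every extreme point has rank at most two; this is the rank argument of [18].

Writing $I$ as a mixture of extreme points gives $\mathcal N=\sum_ip_i\mathcal N_i$. Each $\mathcal N_i$ is completely positive and satisfies $\mathcal N_i(\rho_A)=\mathcal N(\rho_A)$. It has two Kraus operators $L_1,L_2$, and $\det(c_1L_1+c_2L_2)$ is a real quadratic form with trace $\kappa$.

Diagonalize this form by a real rotation of $(L_1,L_2)$. If its eigenvalues have the same sign, multiply $L_2$ by the imaginary unit. The form now has a real null vector, and its trace has modulus at most $\kappa$. A second real rotation gives $\det L_2=0$ and $|\det L_1|\le\kappa$. None of these steps changes $\mathcal N_i$.

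In an output basis depending on $i$, we thus have

$$L_1=|0\rangle\langle a_1|+|1\rangle\langle a_3|,\qquad L_2=|0\rangle\langle a_2|.$$

The state $(\mathcal N_i\otimes\mathrm{id})(\rho_{AR})$ equals $TT^\dagger$ with $T_j=\psi_{a_j}$. Moreover,

$$\det\mathcal N(\rho_A)=w_2w_3+\det(L_1\rho_AL_1^\dagger)\le w_2w_3+\kappa^2\det\rho_A.$$

The effects $p_i|a_j\rangle\langle a_j|$, collected over all $i$ and $j$, sum to $\mathcal N^\dagger(I)=I$. For this POVM, concavity of entropy and Lemma 1 give (7).

*Part (a), depolarizing channels.* Here $\sigma=I/d$, and $\ell$ is the constant output entropy of pure inputs. Write $\rho_A=\sum_jp_j|j\rangle\langle j|$. Pinsker's inequality and $\|\cdot\|_1\ge\|\cdot\|_2$ give

$$\Delta(\rho_A)=\sum_jp_jD\big(\mathcal N(|j\rangle\langle j|)\,\|\,\mathcal N(\rho_A)\big)\ge\tfrac{q^2}2(1-\operatorname{Tr}\rho_A^2).$$

It is enough to gain a fixed fraction of $\Delta(\rho_A)$. For $q<0$ the channel is entanglement breaking [19], and (6) gains all of it.

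For $0<q<1$, we use King's decomposition [6]. Let $\mathcal P$ dephase in the basis $\{|j\rangle\}$. Let $U$ be diagonal, with independent uniform fourth roots of unity as entries. Let $\mathcal P_U$ dephase in the image $\{f_x\}$ of the Fourier basis under $U$, and put $\Phi_U=q\,\mathrm{id}+(1-q)\mathcal P_U$.

Averaging the phases gives $\mathbb E\,\mathcal P_U(\rho)=(I+\rho-\mathcal P(\rho))/d$. Hence

$$\mathcal N=w\,\mathbb E\,\Phi_U+(1-w)\,\mathcal N\circ\mathcal P,\qquad w=\frac{q}{q+(1-q)/d}<1.$$

The channel $\Phi_U$ has the dilation $f_x\mapsto f_x\otimes e_x$. Here the $e_x$ are unit vectors in an environment $B'$, with pairwise inner products $q$. The outcome of measuring $\rho_A$ in $\{f_x\}$ is uniform, so the Gram matrix of the $e_x$ gives $H(B')=\ell$. Applying (6) to $B'$, we find

$$H(BR)=H(B'S)\ge\ell+H(S|X)=\ell+H(R|X).$$

For $\mathcal N\circ\mathcal P$, measuring in $\{|j\rangle\}$ gives $H(BR)\ge H(\mathcal N(\rho_A))+H(R|X)$.

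Choose among these measurements with the weights of the decomposition, and include the choice in $X$. Concavity of entropy gives $\Gamma(X)\ge(1-w)\Delta(\rho_A)$.

*Part (b).* Let $X_0$ be the measurement in the input basis of (1). Denote its probabilities by $p_0,p_1$ and its conditional states by $\rho_R^0,\rho_R^1$. Put $b=\lambda^2/(1-\gamma)\in(0,1]$. The output on $BR$ is $TT^\dagger$ with

$$T_1=\sqrt b\,\psi_0,\qquad T_2=\big(\sqrt{1-b}\,\psi_0\ \ \sqrt\gamma\,\psi_1\big),\qquad T_3=\sqrt{1-\gamma}\,\psi_1.$$

Direct calculation gives $w_2w_3=\det\mathcal N(\rho_A)-\lambda^2\det\rho_A$. Lemma 3, with concavity of entropy in the block $T_2$, yields

$$\Gamma(X_0)\ge\operatorname{gap}(T)\ge0.$$

Suppose the second claim fails. Then there is a sequence of states with $\det\rho_A\ge u$ and $\sup_X\Gamma(X)\to0$, in which $\dim R$ may grow. Along it, $p_0,p_1\ge u$, so $w_1\ge bu$ and $w_2\ge\gamma u$. Also,

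$$\|T_1T_1^\dagger/w_1-T_2T_2^\dagger/w_2\|_1\ge\gamma u\,\|\rho_R^0-\rho_R^1\|_1.$$

Lemma 2 forces $\|\rho_R^0-\rho_R^1\|_1\to0$. Conditional entropy is uniformly continuous, independently of the dimension of the conditioning system [20]. Hence $I(X_0;R)\to0$.

For any other POVM, (5) gives

$$I(X;R)=I(X_0;R)+\Gamma(X)-\Gamma(X_0)\to0.$$

Apply this to the three Pauli measurements. Pinsker's inequality and the Pauli expansion on $A$ give $\|\rho_{AR}-\rho_A\otimes\rho_R\|_1\to0$. By [20] again, $I(B;R)\to0$, and (5) then gives $\Delta(\rho_A)\to0$.

However, Lemma 3 and $g'\ge2$ give $\Delta(\rho_A)\ge2\lambda^2u$. This is a contradiction. ∎

**Theorem 1.** *Let $\mathcal N$ be admissible. Then $\Delta\ge0$ at every blocklength. For every $\eta>0$ there is $L$ such that, for all $n$ and all states $\rho$ on $A^n$,*

$$\mathcal E(\rho)\le\eta n+L\,\Delta(\rho).\tag{8}$$

*If $\mathcal N$ is not a damping channel, there is $K$, depending only on $\mathcal N$, such that*

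$$\mathcal E(\rho)\le K\,\Delta(\rho)\log\Big(2+\frac n{\Delta(\rho)}\Big),\tag{9}$$

*where the right side is zero if $\Delta(\rho)=0$.*

**Proof:** Send $A_2,\dots,A_n$ through the channel, and apply Lemma 5 with $A=A_1$ and $R=B_2\cdots B_n$. The POVM on $A_1$ leaves $A_2\cdots A_n$ in a state $\rho^x$ with probability $p_x$. Since $\ell$ is affine, (2) and (5) give

$$\Delta(\rho)=\Gamma(X)+\sum_xp_x\Delta(\rho^x).\tag{10}$$

Induction from the trivial case $n=0$ shows that $\Delta\ge0$. In particular, we recover the known equality $C=\chi$.

Let $\bar\rho=\sum_xp_x\rho^x$. Trial states of the form $\rho_{A_1}\otimes\tau$ give $\mathcal E(\rho)\le H(A_1)+\mathcal E(\bar\rho)$. Convexity of $E_{\rm sep}$ gives

$$\mathcal E(\bar\rho)\le I(X;A_2\cdots A_n)+\sum_xp_x\mathcal E(\rho^x).$$

The mutual information is at most $H(A_1)$, because $A_2\cdots A_n$ is part of a system that purifies $A_1$. Therefore

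$$\mathcal E(\rho)\le2H(A_1)+\sum_xp_x\mathcal E(\rho^x).\tag{11}$$

By (10), (11) and induction, (8) holds provided the POVM can always be chosen with

$$2H(A_1)\le\eta+L\,\Gamma(X).$$

For a damping channel, choose $u>0$ with $2g(u)\le\eta$. Then take $L=(2\log2)/v$, with $v$ from Lemma 5(b).

For the other channels, let $d=\dim A$ and let $1-p$ be the largest eigenvalue of $\rho_{A_1}$. Lemma 5(a) gives $p\le1-\operatorname{Tr}\rho_{A_1}^2\le\Gamma(X)/c$. The Gibbs variational principle gives $H(A_1)\le sp+de^{-s}$ for every $s\ge0$. Hence

$$\mathcal E(\rho)\le2nde^{-s}+\frac{2s}c\,\Delta(\rho).$$

This proves (8). Taking $s=\log(2+n/\Delta(\rho))$, or $s\to\infty$ when $\Delta(\rho)=0$, proves (9). ∎

### B. Codewords of Good Codes

**Theorem 2.** *Let $\mathcal N$ be admissible.*

*(a) Every good code sequence satisfies*

$$\lim_{n\to\infty}\frac1{nM_n}\sum_m\mathcal E(\rho_m)=0.$$

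*The same holds for each quantity in (3).*

*(b) Suppose that $\mathcal N$ is not a damping channel. For small $\delta>0$, every code sequence with vanishing error and asymptotic rate at least $C-\delta$ satisfies*

$$\limsup_{n\to\infty}\frac1{nM_n}\sum_m\mathcal E(\rho_m)\le K'\delta\log\frac1\delta,$$

*where $K'$ depends only on $\mathcal N$. If all outputs of $\mathcal N$ are invertible, codes with pure codewords attain this order.*

**Proof:** Let $\omega_n$ be the average output of the code, and let $M$ denote the message. Donald's identity and Fano's inequality give

$$D(\omega_n\|\sigma^{\otimes n})+\frac1{M_n}\sum_m\Delta(\rho_m)=nC-I(M;B^n)\le nC-(1-\epsilon)\log M_n+\log2.\tag{12}$$

The convergence theorem of [3] keeps the first term on the left. We keep the second.

For a good code, the average deficit is $o(n)$. Averaging (8) and letting $\eta\to0$ proves (a). The right side of (9) is increasing and concave in $\Delta$, so Jensen's inequality gives the upper bound in (b).

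For the lower bound, take an optimal pure-state ensemble $\{p_x,\theta_x\}$ and unit vectors $\theta_x'\perp\theta_x$. On two uses, give probability $p_xp_y$ to the vector

$$\cos s\;\theta_x\otimes\theta_y+\sin s\;\theta_x'\otimes\theta_y'.$$

The outputs are invertible near $s=0$, so the Holevo information of this ensemble is smooth there. It takes its maximum $2C$ at $s=0$, and is therefore $2C-O(s^2)$.

The Holevo–Schumacher–Westmoreland theorem gives codes of rate $C-O(s^2)$ with vanishing error, whose codewords are products of these pairs. Each codeword has entanglement entropy $\lfloor n/2\rfloor h(\sin^2s)$ between its odd and even positions. Take $s^2$ to be a small multiple of $\delta$, and use (3). ∎

**Remark 1.** Together with the Bell-state code of Section I, Theorem 2 settles the question for qubit channels of positive capacity. All good codes have asymptotically separable codewords and outputs if and only if the channel is not unitary. For damping channels we have proved convergence, but not the rate in part (b).

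**Remark 2.** "Separable" cannot be replaced by "product". For a depolarizing channel, the two $k$-party states $(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$ have the same output entropy. Their even mixture is also a mixture of two pure product states, so each has deficit at most $\log2$. Independent random Weyl unitaries on the $k$ positions give an ensemble with Holevo information at least $kC-\log2$. Letting $k$ grow slowly, we obtain good codes whose codewords have relative entropy at least $(1-o(1))\,n\log2$ from every product state.

### C. Codewords of Codes with Nonvanishing Error

At fixed $\epsilon$, the right side of (12) is no longer $o(n)$. We use the following lemma instead. It is proved in Appendix B.

**Lemma 6.** *Let $\mathcal N$ be admissible, $n\ge2$, and $0\le E\le I$ on $B^n$. Let $\Pi$ be the spectral projector of $(\mathcal N^n)^\dagger(E)$ for $[1/n,1]$. Every state $\rho$ supported on $\Pi$ satisfies*

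$$\Delta(\rho)\le n\chi+\log\operatorname{Tr}E\sigma^{\otimes n}+O(\sqrt n\log^2n),$$

*with a constant depending only on $\mathcal N$.*

**Theorem 3.** *Let $\mathcal N$ be admissible and fix $\epsilon<1$. Consider codes with maximal error at most $\epsilon$ and $\frac1n\log M_n\to C$. For large $n$ there are states $\rho_m'$ with*

$$F(\rho_m,\rho_m')\ge1-\epsilon-\frac1n\quad\text{for all }m,\qquad\frac1{M_n}\sum_m\mathcal E(\rho_m')=o(n).$$

*There are also pure product states $\theta_m$ with $-\frac1{M_n}\sum_m\log\langle\theta_m|\rho_m|\theta_m\rangle=o(n)$.*

**Proof:** Put $f=1-\epsilon-1/n$, and let $\Pi_m$ be the projector of Lemma 6 for $E_m$. Since $(\mathcal N^n)^\dagger(E_m)\le\Pi_m+I/n$, we have $\operatorname{Tr}\rho_m\Pi_m\ge f$. The state $\rho_m'=\Pi_m\rho_m\Pi_m/\operatorname{Tr}\rho_m\Pi_m$ therefore has fidelity at least $f$ with $\rho_m$.

The numbers $\operatorname{Tr}E_m\sigma^{\otimes n}$ sum to one. Lemma 6 and Jensen's inequality give

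$$\frac1{M_n}\sum_m\Delta(\rho_m')\le nC-\log M_n+O(\sqrt n\log^2n)=o(n).$$

The first claim follows from (8).

Next, let $\tau$ attain $\mathcal E(\rho_m')$, and let $P$ project onto its eigenvalues that are at least $e^{-4\mathcal E(\rho_m')/f}$. Markov's inequality gives $\operatorname{Tr}\rho_m'(I-P)\le f/4$. Monotonicity of fidelity then gives $\sqrt f\le\sqrt{\operatorname{Tr}\rho_mP}+\sqrt f/2$. Hence

$$\operatorname{Tr}\rho_m\tau\ge\tfrac f4\,e^{-4\mathcal E(\rho_m')/f}.$$

Some pure product component $\theta_m$ of $\tau$ satisfies the same bound. Take logarithms and average over $m$. ∎

**Remark 3.** The fidelity $1-\epsilon$ is optimal. Take a good code with vanishing maximal error, and fix $\epsilon'<\epsilon$. Replace each $\rho_m$ by $(1-\epsilon')\rho_m+\epsilon'\zeta$, where $\zeta$ is maximally entangled between a set $J$ of $\lfloor n/2\rfloor$ positions and the rest. The maximal error is eventually below $\epsilon$.

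If $\mathcal E(\rho')=o(n)$, then by (3) and Markov's inequality, $\rho'_J$ has weight $1-o(1)$ on a projector of rank $e^{o(n)}$. The state $\zeta_J$ has weight $o(1)$ on that projector. So $\rho'$ has fidelity at most $1-\epsilon'+o(1)$ with the modified codeword.

## V. Appendix

### A. Proof of Lemma 2

We join $T$ to a matrix with zero gap, and bound the curvature of the gap along the path. Step 1 is the convexity calculation of [7], [8], keeping a term that is not needed there. Steps 2 and 3 bound that term independently of the dimension.

By zero padding and continuity, and after decreasing $u$, we may assume that the blocks are invertible and of the same square size. Put

$$\alpha=T_1T_1^\dagger/w_1,\qquad\beta=T_2T_2^\dagger/w_2,\qquad\alpha_t=(1-t)\alpha+t\beta.$$

*Step 1: The curvature.* Fix $T_1$, and write $P=T_2T_2^\dagger$, $Q=T_3^\dagger T_3$ and $W_s(Q)=sT_1(s+Q)^{-1}T_1^\dagger$. A Schur complement gives

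$$\det(s+TT^\dagger)=\det(s+Q)\det(s+P+W_s(Q)).$$

So $f(P,Q)=H(TT^\dagger)-H(P)-H(Q)$ is well defined for all $P,Q\ge0$. The identity $a-a\log a=\int_0^\infty\big[\log(1+\frac as)-\frac a{1+s}\big]ds$ yields

$$f(P,Q)=\int_0^\infty\Big[G_s-\frac{w_1}{1+s}\Big]ds-w_1,\qquad G_s=\log\frac{\det(s+P+W_s(Q))}{\det(s+P)}.\tag{13}$$

Consider the path

$$P_t=w_2\alpha_t,\qquad Q_t=(1-t)\frac{w_3}{w_1}T_1^\dagger T_1+t\,T_3^\dagger T_3.$$

The weights stay fixed, so the gap $\phi(t)$ equals $f(P_t,Q_t)$ plus a constant. At $t=0$ all three blocks can be taken proportional to $T_1$, so $\phi(0)=0$. Lemma 1 then gives $\phi'(0)\ge0$, and hence

$$\operatorname{gap}(T)=\phi(1)\ge\int_0^1(1-t)\phi''(t)\,dt.\tag{14}$$

Let $\mathcal D=(s+P_t)\oplus(s+Q_t)$, with derivative $\mathcal D'$ in $t$, and set

$$Y=\mathcal D^{-1/2}\mathcal D'\mathcal D^{-1/2},\qquad Z=\sqrt s\,\mathcal D^{-1/2}\begin{pmatrix}0&T_1\\-T_1^\dagger&0\end{pmatrix}\mathcal D^{-1/2}.$$

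Then $Z^\dagger=-Z$ and $G_s=\log\det(\mathcal D+\mathcal D^{1/2}Z\mathcal D^{1/2})-\log\det\mathcal D$. The added matrix does not depend on $t$. Differentiating twice and using $|\operatorname{Tr}N^2|\le\operatorname{Tr}N^\dagger N$, we get

$$G_s''=\operatorname{Tr}Y^2-\operatorname{Tr}\big((I+Z)^{-1}Y\big)^2\ge\operatorname{Tr}Y\big[I-(I+ZZ^\dagger)^{-1}\big]Y.$$

Both $Y$ and $ZZ^\dagger$ are block diagonal, and both blocks contribute nonnegative terms. We keep the first. Put $\Xi=w_2(\beta-\alpha)$ and $R_s=(s+P_t)^{-1}$, and for $0\le\theta\le1$ define

$$\Lambda_s^\theta=R_s-\big(s+P_t+W_s(\theta Q_t)\big)^{-1},\qquad\mathcal J_\theta=\int_0^\infty\operatorname{Tr}\big[\Xi R_s\Xi\,\Lambda_s^\theta\big]ds.$$

The first block contributes $\operatorname{Tr}[\Xi R_s\Xi\Lambda_s^1]$. The derivatives of $G_s$ are bounded near $s=0$ and are $O(s^{-2})$ at infinity, so (13) can be differentiated under the integral. Thus $\phi''(t)\ge\mathcal J_1\ge0$.

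*Step 2: Removing $Q_t$.* For $0<\theta\le1$ we have $W_s(Q_t)\ge\theta W_s(\theta Q_t)$. The map $W\mapsto R_s-(R_s^{-1}+W)^{-1}$ is operator monotone and concave, and vanishes at zero. Hence

$$\mathcal J_1\ge\theta\mathcal J_\theta.\tag{15}$$

From now on let $\frac14\le t\le\frac34$. Then $\pm\Xi\le4P_t$, so $\Xi R_s\Xi\le\Xi P_t^{-1}\Xi\le16P_t$. Set $U=s+P_t+W_s(\theta Q_t)$ and $V=s+P_t+W_s(0)$. Since $P_t\le U\le V$,

$$\operatorname{Tr}\big[\Xi R_s\Xi\,(U^{-1}-V^{-1})\big]\le16\operatorname{Tr}(I-UV^{-1})\le16\log\frac{\det V}{\det U}.$$

Integrating and using (13), we obtain

$$\mathcal J_0-\mathcal J_\theta\le16\,[f(P_t,0)-f(P_t,\theta Q_t)].$$

Let $\Omega=(T_1\ \ \sqrt{P_t})^\dagger(T_1\ \ \sqrt{P_t})$. The bracket equals

$$H(\Omega)+H(\theta Q_t)-H\big(\Omega+(\theta Q_t\oplus0)\big).$$

Put $a=w_1+w_2$ and $b=\theta w_3$. Concavity of entropy bounds this expression by $a\log(1+b/a)+b\log((a+b)/b)$. As $a+b\le1$ and $b\le\theta$, we conclude that

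$$\mathcal J_\theta\ge\mathcal J_0-16\,\theta\log(e/\theta).\tag{16}$$

*Step 3: A lower bound on $\mathcal J_0$.* Let $t'=tw_2/(w_1+w_2)$. Then $P_t+W_s(0)=(w_1+w_2)\alpha_{t'}$. The resolvent $\tilde R_s=(s+P_t+W_s(0))^{-1}$ is at most $R_s$, so

$$\operatorname{Tr}(\Xi R_s)^2-\operatorname{Tr}(\Xi\tilde R_s)^2=\operatorname{Tr}\big[\Xi(R_s+\tilde R_s)\Xi\,\Lambda_s^0\big]\le2\operatorname{Tr}\big[\Xi R_s\Xi\,\Lambda_s^0\big].$$

Define $k(t)=\int_0^\infty\operatorname{Tr}\big((\beta-\alpha)(s+\alpha_t)^{-1}\big)^2ds$. Integrating the last inequality and rescaling $s$ gives

$$2\mathcal J_0\ge\frac{w_2}t\,\big[t\,k(t)-t'k(t')\big].\tag{17}$$

The maps $O\mapsto\int_0^\infty(s+\alpha_t)^{-1}O(s+\alpha_t)^{-1}ds$ and $O\mapsto\int_0^1\alpha_t^rO\alpha_t^{1-r}dr$ are positive definite and mutually inverse. Cauchy–Schwarz, followed by minimizing over shifts of $O$ by multiples of $I$, gives

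$$\frac1{k(t)}=\min_{\substack{O=O^\dagger\\ \operatorname{Tr}(\beta-\alpha)O=1}}\Big[\int_0^1\operatorname{Tr}\big(O\alpha_t^rO\alpha_t^{1-r}\big)dr-(\operatorname{Tr}\alpha O+t)^2\Big].$$

Taking $O$ proportional to the sign of $\beta-\alpha$ shows that $k\ge\|\beta-\alpha\|_1^2\ge u^2$ on $[0,1]$.

The integral is concave in $t$ by Lieb's theorem [21]. So $t^2+1/k(t)$ is a minimum of concave functions, and it is positive on $[0,1]$. Its ratio to $t$ is therefore nonincreasing, which means

$$\frac1{t'k(t')}-\frac1{t\,k(t)}\ge t-t'.$$

Substituting into (17), we get

$$2\mathcal J_0\ge w_2\,t'(t-t')\,u^4=\frac{t^2w_1w_2^2}{(w_1+w_2)^2}\,u^4\ge\frac{u^7}{16}.$$

Finally, choose $\theta>0$, depending only on $u$, with $16\,\theta\log(e/\theta)\le u^7/64$. By (15) and (16), $\phi''\ge\theta u^7/64$ on $[\frac14,\frac34]$. Then (14) gives $\operatorname{gap}(T)\ge\theta u^7/256$. ∎

### B. Proof of Lemma 6

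Let $V:A\to BB'$ be a Stinespring isometry of $\mathcal N$, let $V_n=V^{\otimes n}$, and let $\psi$ purify $\rho$. The operator $V_n^\dagger EV_n$ has an inverse of norm at most $n$ on the range of $\Pi$. So there is a vector $\psi'$ with $\|\psi'\|\le n$ such that $\xi=EV_n\psi'$ satisfies

$$V_nV_n^\dagger\,\xi=V_n\psi.$$

The operator $V_nV_n^\dagger$ projects onto the kernel of $N=\sum_i(I-VV^\dagger)_i$, whose spectrum lies in $\{0,\dots,n\}$. Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r=\lceil2\sqrt n\log n\rceil$, and set

$$\varphi(z)=\mathsf T_r\Big(\frac{n+1-2z}{n-1}\Big)\Big/\mathsf T_r\Big(\frac{n+1}{n-1}\Big).$$

The denominator is at least $\frac12e^{2r/\sqrt n}\ge n^3$. Thus $\varphi(0)=1$ and $|\varphi|\le n^{-3}$ on $[1,n]$. The vector $\zeta=\varphi(N)\xi$ therefore satisfies $\|\zeta-V_n\psi\|\le n^{-2}$.

Expand $\varphi(N)$ in products of the commuting reflections $O_i=(2VV^\dagger-I)_i$. There are at most $(n+1)^r$ terms, each with at most $r$ factors. The coefficients have modulus at most one, since they are Fourier coefficients of a function on the Boolean cube that is bounded by one.

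Regard a vector $v$ as a matrix with row space $B^n$, and put $\|v\|_*=\|\sqrt{\sigma^{\otimes n}}\,v\|_1$. For a unit vector, $\|v\|_*^2$ is the fidelity of its $B^n$ marginal with $\sigma^{\otimes n}$. Cauchy–Schwarz gives

$$\|\xi\|_*\le n\sqrt{\operatorname{Tr}E\sigma^{\otimes n}}.$$

Write $2VV^\dagger-I=\sum_lY_l\otimes Z_l$ across $B:B'$. Then $\|O_iv\|_*\le K_0\|v\|_*$, where

$$K_0=1+\sum_l\|\sigma^{1/2}Y_l\sigma^{-1/2}\|\,\|Z_l\|.$$

It follows that

$$\|\zeta\|_*\le n\,\big(K_0(n+1)\big)^r\sqrt{\operatorname{Tr}E\sigma^{\otimes n}}.$$

Let $\omega$ be the $B^n$ marginal of $\zeta/\|\zeta\|$. Since $D\ge-\log F$ and $\|\zeta\|\ge\frac34$,

$$D(\omega\|\sigma^{\otimes n})\ge-\log\operatorname{Tr}E\sigma^{\otimes n}-O(\sqrt n\log^2n).$$

Finally, $\|\omega-\mathcal N^n(\rho)\|_1=O(n^{-2})$ and $\|\log\sigma^{\otimes n}\|=O(n)$. By Fannes' inequality, replacing $\omega$ with $\mathcal N^n(\rho)$ changes the left side by $O(1)$. The lemma now follows from (2). ∎
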